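# Ball convergence of a three-step Newton-type method under tame conditions with loss of derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** Argyros and George proved ball convergence of the three-step method of Cordero et al. in Banach space, assuming a bounded inverse of the derivative at the solution. We extend their convergence theorem to Fréchet spaces, where every step may lose derivatives, without adding any smoothing to the method. Suppose that the derivative is invertible near the solution and satisfies a tame Lipschitz condition with loss one, and that the inner step satisfies a tame estimate of order $p\ge2$ with loss $\ell$. Then the method converges with order at least $p+2$ on a ball of computable radius, measured by a weighted geometric mean of the seminorms. The tame constants and the seminorms of the initial error must satisfy a summability condition, which allows growth like $\exp(\lambda^s)$ for every $\lambda<(p+2)^{1/(\ell+1)}$. For integer $p$, examples show that this condition cannot be relaxed and that the radius cannot in general be multiplied by more than $10/3$. An application to a Hamilton–Jacobi equation is given.

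**Keywords** Newton-type method · Radius of convergence · Loss of derivatives · Tame estimates

**Mathematics Subject Classification** 65J15 · 47J25 · 58C15 · 49M15

## 1 Introduction

Let $X$ and $Y$ be Fréchet spaces, the topology of $X$ being given by seminorms $\|\cdot\|_0\le\|\cdot\|_1\le\cdots$. Banach spaces are the case in which all seminorms coincide. Let $F$ be a continuously differentiable operator from an open subset of $X$ into $Y$. This means that the directional derivative $F'(x)h$ exists and is continuous in $(x,h)$.

We approximate a solution $\alpha^*$ of

$$F(x)=0\tag{1.1}$$

by the method of Cordero, Hueso, Martínez and Torregrosa [7],

$$\begin{aligned}\beta_n&=\alpha_n-F'(\alpha_n)^{-1}F(\alpha_n),\\ \gamma_n&=\varphi(\alpha_n,\beta_n),\\ \alpha_{n+1}&=\gamma_n-F'(\beta_n)^{-1}F(\gamma_n).\end{aligned}\tag{1.2}$$

For smooth finite systems it has order $p+2$ when the inner step $\varphi$ has order $p\ge2$. Argyros and George [1, Theorem 2.1] gave a convergence ball in Banach space from conditions on $F'$ and $\varphi$. Other work on this and related methods, such as [2,6,14], varies the continuity conditions or enlarges the ball. All of it needs a bounded inverse of the derivative between fixed Banach spaces. This can fail even when $F'(\alpha^*)$ is bijective, so that the theory of singular roots [9] does not apply either.

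*Example 1.1* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $X=Y=C([0,1];C^\infty(\mathbb T))$ and $f\in X$. The operator

$$F(u)(t,\xi)=u(t,\xi)+\frac12\int_0^tu_\xi(\sigma,\xi)^2\,d\sigma-f(t,\xi)$$

is the integrated form of a Hamilton–Jacobi equation. For $f=0$ we have $\alpha^*=0$ and $F'(0)=I$.

Let $\mathcal B\subset X$ be any Banach space that embeds continuously in $C([0,1]\times\mathbb T)$ and contains $\sin\xi$ and a function $v=v(\xi)$. To apply [1] in $\mathcal B$, the operator $F'(0)^{-1}F'(\varepsilon\sin\xi)$ must be bounded for small $\varepsilon$. Then $Jh=\int_0^t\cos\xi\,h_\xi\,d\sigma$ is bounded. Since $J^nv=t^n(\cos\xi\,\partial_\xi)^nv/n!$, we get $|(\cos\xi\,\partial_\xi)^nv|\le A^{n+1}n!$ for some $A$. Hence $v$ is analytic on $(-\pi/2,\pi/2)$. No such space admits both $\sin\xi$ and a nonzero bump function supported in that interval.

There are two classical responses to such a loss of derivatives. The Nash–Moser scheme [10,12] changes the iteration by inserting smoothing operators. Alternatively, Newton-type schemes are run without smoothing in scales of analytic functions [13,15], or in ultradifferentiable classes whose derivative bounds satisfy $\ln M_s=o(s^2)$ [4].

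We show that, under tame estimates, method (1.2) tolerates doubly exponential growth of the derivatives without smoothing, and we find the exact limit over the class of such estimates. The idea is to measure the error by a weighted geometric mean of its seminorms, in which the loss disappears. Series of the type $\sum2^{-n}\ln a_n$ are classical in small divisor theory [5,13], and [8] treats them abstractly. To our knowledge, their use here as a measure of the error, and the resulting sharp threshold, are new. As in [1], the existence of $\alpha^*$ is assumed.

Section 2 contains the convergence theorem, its optimality and three choices of $\varphi$. Section 3 gives numerical radii and returns to Example 1.1.

## 2 Local convergence analysis

After a translation, $\alpha^*=0$. Fix $0<R<\infty$ and put $U=\{x\in X:\|x\|_0<R\}$. We use the following conditions.

$(\mathcal A_1)$ $F:U\to Y$ is continuously differentiable, $F(0)=0$, and $F'(x):X\to Y$ is an isomorphism for each $x\in U$. We write
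$$E(x,z)=F'(x)^{-1}\big(F'(x)-F'(z)\big).$$

$(\mathcal A_2)$ There are constants $L\ge0$ and $1=C_0\le C_1\le\cdots$, and a Borel function $\omega:[0,R)^2\times[0,2R)\to[0,\infty)$, nondecreasing in each variable, such that for $x,z\in U$, $h\in X$ and $s\ge0$,
$$\|E(x,z)h\|_s\le C_s\Big[\omega(\|x\|_0,\|z\|_0,\|x-z\|_0)\|h\|_{s+1}+L(\|x\|_{s+1}+\|z\|_{s+1})\|h\|_0\Big].$$

$(\mathcal A_3)$ There are an integer $\ell\ge1$, constants $1=D_0\le D_1\le\cdots$ and a function $g_2:[0,R)\to[0,\infty)$ such that $\varphi:U\times U\to X$ satisfies
$$\|\varphi(\alpha,\beta)\|_s\le D_s\,g_2(\|\alpha\|_\ell)\,\|\alpha\|_{s+\ell}\qquad(s\ge0)$$
whenever $\|\alpha\|_\ell<R$ and $\beta=\alpha-F'(\alpha)^{-1}F(\alpha)\in U$.

Define
$$g_1(t)=\int_0^1\omega(t,\theta t,(1-\theta)t)\,d\theta+\tfrac32Lt,\qquad b(t)=g_1(t)t,\qquad c(t)=g_2(t)t.$$
Let $\rho_0$ be the largest number in $[0,R]$ such that $b<R$ and $c<R$ on $[0,\rho_0)$. On that interval put
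$$g_3(t)=g_2(t)\left[\int_0^1\omega\big(b(t),\theta c(t),b(t)+\theta c(t)\big)\,d\theta+L\big(b(t)+\tfrac12c(t)\big)\right].$$
The loss in one full step is $\tau=\ell+1$. Set
$$s_n=\ell+n\tau,\qquad K_n=C_{s_n}\max\{C_{s_n+1},D_{s_n+1}\},\qquad P_n=\prod_{j<n}K_j.$$

In the presence of a loss we also use the following condition.

$(\mathcal A_4)$ There are $q>1$ and $r\in(0,\rho_0]$ with $g_3(t)\le(t/r)^{q-1}$ for $0\le t<r$.

The weights $\pi_n=(q-1)q^{-n-1}$, $n\ge0$, have sum one. Define the gauge $\mathcal N$ and the radius of convergence $\rho$ by

$$\mathcal N(x)=\prod_{n=0}^\infty\|x\|_{s_n}^{\pi_n},\qquad \rho=r\prod_{n=0}^\infty K_n^{-q^{-n-1}},\tag{2.1}$$

where $\mathcal N(x)=\infty$ if $\sum q^{-n}\ln^+\|x\|_{s_n}=\infty$. The gauge is positively homogeneous, and $\|x\|_\ell\le\mathcal N(x)$. It equals the norm in the Banach case. We have $\rho\le r$, and $\rho>0$ exactly when $\sum q^{-n}\ln K_n<\infty$.

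**Theorem 2.1** *Suppose that $(\mathcal A_1)$–$(\mathcal A_3)$ hold. Whenever $t_n=\|\alpha_n\|_\ell<\rho_0$, the next step of (1.2) is defined, and for all $s,k\ge0$,*

$$\|\beta_n\|_s\le C_sg_1(t_n)\|\alpha_n\|_{s+1},\qquad \|\gamma_n\|_s\le D_sg_2(t_n)\|\alpha_n\|_{s+\ell},\tag{2.2}$$

$$\|\alpha_{n+1}\|_{s_k}\le K_k\,g_3(t_n)\,\|\alpha_n\|_{s_{k+1}}.\tag{2.3}$$

*(a) Let all seminorms coincide and $C_s=D_s=1$. If $t_0<\rho_0$ and $\sup_{t\le t_0}g_3(t)<1$, then $\{\alpha_n\}$ is well defined and converges to $0$.*

*(b) Let $(\mathcal A_4)$ hold and $\mathcal N(\alpha_0)<\rho$. Then $\{\alpha_n\}$ is well defined, stays in the ball $\{\mathcal N<\rho\}$ and converges to $0$ in $X$. With $\kappa=\mathcal N(\alpha_0)/\rho$,*

$$\mathcal N(\alpha_{n+1})\le\rho^{1-q}\mathcal N(\alpha_n)^q,\qquad \|\alpha_n\|_\ell\le\rho\,\kappa^{q^n},\tag{2.4}$$

$$\|\alpha_n\|_{s_k}\le\kappa^{q^n-1}\frac{P_{n+k}}{P_k}\|\alpha_0\|_{s_{n+k}},\qquad \limsup_{n\to\infty}\|\alpha_n\|_s^{1/q^n}\le\kappa\quad(s,k\ge0).\tag{2.5}$$

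*(c) Let $\omega(t_1,t_2,t_3)=L_1t_3$ and $g_2(t)=Bt^{p-1}$ with $p\ge2$. Then $(\mathcal A_4)$ holds with $q=p+2$ and any $r\in(0,\rho_0]$ such that*

$$\tfrac12B(L_1+L)\,r^{p+1}\big(L_1+3L+Br^{p-2}\big)\le1.\tag{2.6}$$

*In this case $0$ is the only solution of (1.1) in $\{z\in U:(L_1+L)\|z\|_1<2\}$.*

*Proof* Since $F(0)=0$, for $x,z\in U$ we have

$$z-F'(x)^{-1}F(z)=\int_0^1E(x,\theta z)z\,d\theta.\tag{2.7}$$

By $(\mathcal A_2)$, the $s$-th seminorm of this vector is at most

$$C_s\left[\int_0^1\omega(\|x\|_0,\theta\|z\|_0,\|x-\theta z\|_0)\,d\theta\;\|z\|_{s+1}+L\big(\|x\|_{s+1}+\tfrac12\|z\|_{s+1}\big)\|z\|_0\right].\tag{2.8}$$

The choice $x=z=\alpha_n$ gives the first bound in (2.2), because $\|\alpha_n\|_0\le t_n$. In particular $\|\beta_n\|_0\le b(t_n)<R$. Condition $(\mathcal A_3)$ gives the second bound, and so $\|\gamma_n\|_0\le c(t_n)<R$. Thus $\alpha_{n+1}$ is defined.

Next take $x=\beta_n$ and $z=\gamma_n$ in (2.8). With all scalar functions evaluated at $t_n$, and using $\tau\ge2$, we obtain
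$$\|\alpha_{n+1}\|_s\le C_s\left[D_{s+1}g_2\int_0^1\omega(b,\theta c,b+\theta c)\,d\theta+L\big(C_{s+1}g_1+\tfrac12D_{s+1}g_2\big)c\right]\|\alpha_n\|_{s+\tau}.$$
Since $g_1c=g_2b$, the case $s=s_k$ gives (2.3).

(a) Here (2.3) reads $t_{n+1}\le g_3(t_n)t_n$, and the claim follows by induction.

(b) Suppose that $\mathcal N(\alpha_n)<\rho$. Then $t_n<r$, so (2.3) holds with $g_3(t_n)\le(t_n/r)^{q-1}\le1$. As $\rho>0$, it shows that $\sum_kq^{-k}\ln^+\|\alpha_{n+1}\|_{s_k}<\infty$.

Raise (2.3) to the power $\pi_k$ and multiply over $k$. The identities
$$\prod_kK_k^{\pi_k}=(r/\rho)^{q-1},\qquad q-1=q\pi_0,\qquad \pi_k=q\pi_{k+1}$$
give
$$\mathcal N(\alpha_{n+1})\le\rho^{1-q}\,\|\alpha_n\|_{s_0}^{q\pi_0}\prod_{k\ge0}\|\alpha_n\|_{s_{k+1}}^{q\pi_{k+1}}=\rho^{1-q}\mathcal N(\alpha_n)^q<\rho.$$
By induction all iterates exist, and $t_n\le\mathcal N(\alpha_n)\le\rho\kappa^{q^n}$. This proves (2.4).

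It follows that $g_3(t_j)\le\kappa^{(q-1)q^j}$. Applying (2.3) $n$ times gives the first bound in (2.5). The series $\sum q^{-n}\ln^+\|\alpha_0\|_{s_n}$ and
$$\sum_nq^{-n}\ln P_n=\frac1{q-1}\sum_jq^{-j}\ln K_j$$
converge, so their terms tend to zero. This gives the second bound in (2.5), and with it convergence in every seminorm.

(c) In this case $g_1(t)=\frac12(L_1+3L)t$ and
$$g_3(t)=\tfrac12B(L_1+L)\,t^{p+1}\big(L_1+3L+Bt^{p-2}\big).$$
The quotient $g_3(t)/t^{p+1}$ is nondecreasing, so (2.6) implies $(\mathcal A_4)$.

Finally, let $z\in U$ and $F(z)=0$. With $x=0$, (2.7) and (2.8) give
$$\|z\|_s\le\tfrac12C_s(L_1+L)\|z\|_0\|z\|_{s+1}.$$
If $(L_1+L)\|z\|_1<2$, the case $s=0$ forces $\|z\|_0=0$. The other cases then force $z=0$. □

The next theorem shows that both products in (2.1) are needed. Its second part shows that the threshold also occurs for a natural inner step, in a space of smooth functions.

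**Theorem 2.2** *(a) Let $p\ge2$ and $\ell\ge1$ be integers, and let $1\le K_0\le K_1\le\cdots$ be arbitrary. There are $X$, $F$ and $\varphi$ that satisfy the hypotheses of Theorem 2.1(c), with these $K_n$ and $r=3/10$, and have the following property. For every sequence $0<N_0\le N_1\le\cdots$ there is a point $\alpha_0$ with $\|\alpha_0\|_{s_n}=N_n$ for all $n$ such that*
$$\mathcal N(\alpha_0)>\tfrac{10}3\rho\quad\Longrightarrow\quad\|\alpha_n\|_0\to\infty.$$
*In particular, these iterates diverge if $\rho=0$ or $\mathcal N(\alpha_0)=\infty$.*

*(b) Let $X=Y=\mathbb R\times C_b^\infty(\mathbb R)$, where $C_b^\infty$ consists of the functions with all derivatives bounded. Let*
$$F(a,y)=\big(a+y(0),\,y(\cdot+a)\big),\qquad\varphi(\alpha,\beta)=\beta.$$
*For a log-convex sequence $1=M_0\le M_1\le\cdots$, the following are equivalent:*

*(i) For some $\varepsilon>0$, method (1.2) is defined and converges to $0$ from every $(a,y)$ with $|a|\le\varepsilon$ and $\sup|y^{(j)}|\le\varepsilon M_j$ for all $j$.*

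*(ii) $\sum_j2^{-j}\ln M_j<\infty$.*

*Proof* (a) Let $X=Y$ consist of the triples $x=(a,y,u)$, where $a\in\mathbb R$ and $y,u$ are real sequences indexed by $j\ge0$. Put $\|x\|_s=\max_{j\le s}\{|a|,|y_j|,|u_j|\}$ and $(Su)_j=u_{j+1}$. Define $F=\Theta\circ\Psi$, where
$$\Psi(a,y,u)=(a+y_0^2,y,u),\qquad\Theta(a,y,u)=(a,y+aSu,u).$$
Then $\Psi'=I+V$ and $\Theta'=I+W$, where for $h=(e,\eta,\nu)$,
$$V(x)h=(2y_0\eta_0,0,0),\qquad W(x)h=(0,eSu+aS\nu,0).$$
Both $V$ and $W$ are linear in $x$, and $V(x)V(z)=W(x)W(z)=0$. Hence $F'(x)$ is invertible for every $x\in X$, and
$$E(x,z)=V(x-z)+(I-V(x))\,W\big(\Psi(x)-\Psi(z)\big)\,(I+V(z)).$$

Take $R=1/2$ and $x,z\in U$. The first coordinates of $(I+V(z))h$ and $\Psi(x)-\Psi(z)$ are bounded by $2\|h\|_0$ and $2\|x-z\|_0$, respectively. The operator $I-V(x)$ preserves the seminorms of vectors of the form $(0,f,0)$. Therefore
$$\|E(x,z)h\|_s\le4\|x-z\|_0\|h\|_{s+1}+2\|x-z\|_{s+1}\|h\|_0,$$
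and $(\mathcal A_2)$ holds with $C_s=1$, $L_1=4$ and $L=2$.

Put $D_0=1$ and $D_j=K_n$ for $n\tau<j\le(n+1)\tau$. For $\alpha=(a,y,u)$ define
$$\varphi(\alpha,\beta)=(0,0,\zeta),\qquad\zeta_j=D_j\,y_0^{p-1}y_{j+\ell}.$$
Then $(\mathcal A_3)$ holds with $B=1$, and the constants $K_n$ are the prescribed ones. The value $r=3/10$ is admissible, since $\rho_0=10^{-1/2}$ and the left side of (2.6) is at most $33r^3<1$.

Starting from $(0,y,0)$, the three substeps of (1.2) produce
$$(y_0^2,0,0),\qquad(0,0,\zeta),\qquad(0,y_0^2S\zeta,0).$$
Thus one full step replaces $y_{k\tau}$ by $K_k\,y_0^{q-1}y_{(k+1)\tau}$.

Let $\alpha_0=(0,y,0)$ with $y_j=N_n$ for $n\tau\le j\le s_n$, and put $m_n=P_nN_n$. By induction, the entry $y_{k\tau}$ of $\alpha_n$ equals $c_nm_{n+k}/P_k$, where $c_0=1$ and $c_{n+1}=c_n^qm_n^{q-1}$. Consequently
$$q^{-n}\ln c_n=\sum_{j<n}\pi_j\ln m_j\longrightarrow\ln\frac{r\,\mathcal N(\alpha_0)}{\rho}\in(-\infty,+\infty].$$
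If this limit is positive, then $\|\alpha_n\|_0\ge c_nm_0\to\infty$.

(b) Write $|y|_j=\max_{i\le j}\sup|y^{(i)}|$ and $\|(a,y)\|_s=\max\{|a|,|y|_{s+1}\}$. We have
$$F'(a,y)(e,\eta)=\big(e+\eta(0),\,(\eta+ey')(\cdot+a)\big).$$
This operator is invertible exactly when $y'(0)\ne1$.

Take $R=1/2$, points $x=(a,y)$ and $z=(\tilde a,\tilde y)$ in $U$, and $h=(e,\eta)$. Solving the linear system gives $E(x,z)h=(d,f-dy')$, where
$$f=\eta+ey'-(\eta+e\tilde y')(\cdot+\tilde a-a),\qquad d=\frac{f(0)}{y'(0)-1}.$$
By the mean value theorem,
$$|f|_{s+1}\le\|x-z\|_0\|h\|_{s+1}+(\|x\|_{s+1}+\|z\|_{s+1})\|h\|_0,\qquad|d|\le2|f(0)|\le4\|h\|_0.$$
Hence
$$\|E(x,z)h\|_s\le\max\big\{2|f|_{s+1},\ |f|_{s+1}+4\|x\|_{s+1}\|h\|_0\big\},$$
and $(\mathcal A_2)$ holds with $C_s=1$, $L_1=2$ and $L=5$. By (2.8) with $x=z=\alpha$, condition $(\mathcal A_3)$ holds with $\ell=1$, $D_s=1$, $p=2$ and $B=17/2$. So $q=4$, $s_n=2n+1$ and $\rho=r>0$.

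The points in (i) satisfy $\mathcal N\le\varepsilon\prod_nM_{2n+2}^{\pi_n}$. This product is finite under (ii). Thus (ii) implies (i) by Theorem 2.1.

Now suppose that (ii) fails. We use a standard construction going back to Bang [3]. With $\mu_k=M_{k+1}/M_k$, put
$$v(\xi)=\sum_{k\ge0}2^{-k-1}M_k\mu_k^{-k}\cos(\mu_k\xi+\pi/4).$$
Log-convexity gives $M_k\mu_k^{j-k}\le M_j$, so $\sup|v^{(j)}|\le M_j$. All terms in the series for $v^{(j)}(0)$ have the same sign, so the term $k=j$ gives $|v^{(j)}(0)|\ge2^{-j-2}M_j$.

Let $\varepsilon>0$, and assume that (1.2) is defined and converges to $0$ from $\alpha_0=\varepsilon(-v(0),v)$. By (2.2), the whole Newton sequence $\alpha_0,\beta_0,\alpha_1,\beta_1,\dots$ tends to $0$. Denote its terms by $(a_j,y_j)$. The Newton equations give
$$a_j=-y_j(0),\qquad y_{j+1}=-\frac{y_j(0)}{1-y_j'(0)}\,y_j'.$$
Thus $y_j=c_jv^{(j)}$, with $c_0=\varepsilon$ and $|c_{j+1}|\ge c_j^2|v^{(j)}(0)|/A$, where $A=\sup_j|1-y_j'(0)|<\infty$. It follows that
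$$2^{-n}\ln|c_n|\ge\ln\varepsilon+\sum_{j<n}2^{-j-1}\ln\big(2^{-j-2}M_j/A\big)\longrightarrow+\infty.$$
Then $|y_n(0)|\ge2^{-n-2}|c_n|\to\infty$, a contradiction. □

We now verify $(\mathcal A_3)$ for the Newton step and for the two inner steps considered in [1, Remark 2.2(g)]:
$$\begin{aligned}\varphi_1(\alpha,\beta)&=\beta,\\ \varphi_2(\alpha,\beta)&=\beta-F'(\alpha)^{-1}\big[2I-F'(\beta)F'(\alpha)^{-1}\big]F(\beta),\\ \varphi_3(\alpha,\beta)&=\alpha-2\big(F'(\alpha)+F'(\beta)\big)^{-1}F(\alpha).\end{aligned}$$

**Proposition 2.3** *Let $(\mathcal A_1)$ and $(\mathcal A_2)$ hold with $\omega=L_1t_3$. For $\varphi_3$, assume also that $F(x)=F'(0)x+Q(x,x)$ with $Q$ symmetric and bilinear. After decreasing $R$, Theorem 2.1(c) applies with the values below, and $\rho>0$ if $\sum q^{-n}\ln C_{n\tau}<\infty$.*

| Inner step | $p$ | $\ell$ | Order $q$ | Loss $\tau$ | $q^{1/\tau}$ |
|---|---|---|---|---|---|
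| $\varphi_1$ | 2 | 1 | 4 | 2 | $2$ |
| $\varphi_2$ | 4 | 4 | 6 | 5 | $6^{1/5}>1.43$ |
| $\varphi_3$ | 3 | 2 | 5 | 3 | $5^{1/3}>1.70$ |

*Proof* Say that a vector $v=v(\alpha)$ has type $(i,j)$, where $i\ge1$, if for some $A\ge1$,
$$\|v\|_s\le A\,C_{s+j}^A\,\|\alpha\|_j^{i-1}\|\alpha\|_{s+j}\qquad\text{for all }s\ge0\text{ whenever }\|\alpha\|_j<1/A.$$
This property persists when $i$ is decreased or $j$ is increased.

By $(\mathcal A_2)$, if $x$ and $z$ have type $(i,j)$ and $h$ has type $(i',j)$, then $E(x,z)h$ has type $(i+i',j+1)$. By (2.7), the Newton map $T(x)=x-F'(x)^{-1}F(x)$ therefore takes type $(i,j)$ to type $(2i,j+1)$. Since $\alpha$ has type $(1,0)$, the vector $\beta=T(\alpha)$ has type $(2,1)$, and $T(\beta)$ has type $(4,2)$.

Using $F'(\alpha)^{-1}F'(\beta)=I-E(\alpha,\beta)$, we can write
$$\varphi_2=T(\beta)+E(\alpha,\beta)^2\big(\beta-T(\beta)\big).$$
Here $\beta-T(\beta)$ has type $(2,2)$, and $\alpha$ and $\beta$ have type $(1,2)$. So $\varphi_2$ has type $(4,4)$.

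For quadratic $F$ put $\mu=(\alpha+\beta)/2$. Then $F'(\alpha)+F'(\beta)=2F'(\mu)$ is invertible, and
$$\varphi_3=F'(\mu)^{-1}Q(\alpha,\beta)=E(\mu,\beta/2)\beta$$
has type $(3,2)$.

In each case $(\mathcal A_3)$ holds with $D_s=(C_{s+\ell}/C_\ell)^A$. Hence $\ln K_n\le(A+1)\ln C_{(n+2)\tau}$, which proves the last assertion. □

*Remark 2.4* (a) Theorem 2.1 contains the convergence statement and the error bounds of [1, Theorem 2.1]. Assume the hypotheses of that theorem, with its continuous functions $w_0,w,v,g_2$, and let $R$ be its radius. Take all seminorms equal, $C_s=D_s=1$, $\ell=1$ and $L=0$. The Banach lemma gives $(\mathcal A_1)$ and $(\mathcal A_2)$ with
$$\omega(t_1,t_2,t_3)=\min\left\{\frac{w(t_3)}{1-w_0(t_1)},\ 1+\frac{v(t_2)}{1-w_0(t_1)}\right\},$$
where $w=\infty$ outside its domain. Our $g_1$ and $g_3$ are then at most the functions of the same names in [1]. Those functions and $g_2$ are less than one on $[0,R)$ by [1, (2.4)]. Hence $\rho_0=R$, and part (a) covers the whole ball of [1]. The novelty of the present paper lies in the case with loss.

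(b) Condition $(\mathcal A_2)$ with $\omega=L_1t_3$ follows, by integration over $y\in[z,x]$, from the estimate
$$\|F'(x)^{-1}F''(y)(u,h)\|_s\le A_s\Big[\|u\|_0\|h\|_{s+1}+\|u\|_{s+1}\|h\|_0+(\|x\|_{s+1}+\|y\|_{s+1})\|u\|_0\|h\|_0\Big].$$
This is the usual tame estimate of Nash–Moser theory [10], with the seminorms renumbered so that the loss is one. That theory also proves existence and needs no growth condition, but it relies on smoothing. Theorem 2.2(b) shows that a growth condition is unavoidable without smoothing.

(c) Only one seminorm of the initial error has to be small. Suppose that $\rho>0$ and $\|\alpha_0\|_s\le M_s$ for all $s$, where $M_s\ge1$ and $M=\prod_{n\ge1}M_{s_n}^{\pi_n}<\infty$. Then Theorem 2.1(b) applies as soon as
$$\|\alpha_0\|_\ell<(\rho/M)^{q/(q-1)}.$$
The product $M$ is finite if $\ln M_s=O(\lambda^s)$ for some $\lambda<q^{1/\tau}$. This includes all Gevrey classes and all bounds $M_s=\exp(s^k)$.

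(d) Theorem 2.2 shows that the threshold is sharp for the class $(\mathcal A_3)$ and for $\varphi_1$. We do not claim that the losses found for $\varphi_2$ and $\varphi_3$ are the smallest possible.

## 3 Numerical examples

*Example 3.1* Take $F$, $\varphi$ and the seminorms from Theorem 2.2(b) and its proof. Here $L_1=2$, $L=5$, $B=17/2$ and $K_n=1$, so
$$g_1(t)=g_2(t)=8.5\,t,\qquad g_3(t)=758.625\,t^3,\qquad\rho_0=17^{-1/2}.$$
We may take $\rho=r=0.109$. The weights are $\pi_n=3\cdot4^{-n-1}$, and
$$\sum_n\pi_n\ln\big((2n+2)!\big)<1.614,\qquad\sum_n\pi_n(3/2)^{2n+1}=18/7.$$
Hence the method converges with order at least four if, for all $s$,
$$\|\alpha_0\|_s\le0.0043\,((s+1)!)^2,$$
and also if, for all $s$,
$$\|\alpha_0\|_s\le0.0083\,\exp\big((3/2)^s\big).$$
On the other hand, by Theorem 2.2(b), no bound of the form $|a|\le\varepsilon$, $\sup|y^{(j)}|\le\varepsilon\exp(2^j-1)$ guarantees convergence.

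*Example 3.2* Consider Example 1.1, with any $f$ for which there is a solution $\alpha^*\in X$. Put
$$|u|_j=\max_{i\le j}\sup_{t,\xi}|\partial_\xi^iu|,\qquad\|u\|_s=|u|_{s+2},\qquad R=1.$$
We check $(\mathcal A_1)$ and $(\mathcal A_2)$ for the quadratic operator $x\mapsto F(\alpha^*+x)$.

Let $a=(\alpha^*+x)_\xi$. The equation $F'(\alpha^*+x)h=g$ is a linear transport problem for $h-g$, with velocity $a$ and zero initial value. It has a unique solution in $X$ by the method of characteristics. The open mapping theorem then gives $(\mathcal A_1)$. In the same way, $k=E(x,z)h$ solves

$$k_t+ak_\xi=G,\qquad k(0,\cdot)=0,\qquad G=(x-z)_\xi h_\xi.\tag{3.1}$$

The tame estimate for (3.1) is standard, but we need the growth of its constants. Kolmogorov's inequality [11] states that
$$\sup|\psi^{(i)}|\le\frac\pi2\,(\sup|\psi|)^{1-i/n}(\sup|\psi^{(n)}|)^{i/n}\qquad(0<i<n)$$
for functions on $\mathbb R$ with $\psi$ and $\psi^{(n)}$ bounded. Applied to $u_\xi$ and $v_\xi$, it gives

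$$|u|_i\,|v|_{j+1-i}\le3\big(|u|_1|v|_j+|u|_j|v|_1\big)\qquad(1\le i\le j).\tag{3.2}$$

Let $\Lambda=1+\|\alpha^*\|_0$, so that $|a|_1\le\Lambda$ for $x\in U$. Define $\Gamma_1=e^\Lambda$ and $\Gamma_j=10\Lambda(2e^\Lambda)^j\Gamma_{j-1}$. We claim that

$$|k|_j\le\Gamma_j\big(|G|_j+|a|_j|G|_1\big)\qquad(j\ge1).\tag{3.3}$$

Differentiating (3.1) $j$ times gives
$$(\partial_t+a\partial_\xi+ja_\xi)\,\partial_\xi^jk=\partial_\xi^jG-\sum_{i=2}^j\binom ji\,\partial_\xi^ia\;\partial_\xi^{j+1-i}k.$$
Integration along characteristics bounds $\sup|\partial_\xi^jk|$ by $e^{j\Lambda}$ times the supremum of the right side. The cases $j=0$ and $j=1$ give (3.3) for $j=1$. For $2\le i\le j$, the induction hypothesis and (3.2) give
$$|a|_i|k|_{j+1-i}\le9\Lambda\Gamma_{j-1}\big(|G|_j+|a|_j|G|_1\big).$$
The binomial coefficients sum to at most $2^j$, so (3.3) follows.

For $j=s+2$, the Leibniz rule and (3.2) yield
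$$|G|_j\le3\cdot2^j\big(\|x-z\|_0\|h\|_{s+1}+\|x-z\|_{s+1}\|h\|_0\big).$$
Also $|G|_1\le2\|x-z\|_0\|h\|_0$ and $|a|_j\le\|\alpha^*\|_{s+1}+\|x\|_{s+1}$. Therefore $(\mathcal A_2)$ holds with $\omega=L_1t_3$ and
$$L_1=L=A_0,\qquad C_s=A_s/A_0,\qquad A_s=\Gamma_{s+2}\big(2^{s+4}+2\|\alpha^*\|_{s+1}\big).$$
In particular $\ln C_s=O(s^2+\ln^+\|\alpha^*\|_{s+1})$.

Choose a row of the table in Proposition 2.3. Let $v\in X$, and suppose that $\ln^+\|\alpha^*\|_s$ and $\ln^+\|v\|_s$ are $O(\lambda^s)$ for some $\lambda<q^{1/\tau}$. Then $\rho>0$ and $\mathcal N(v)<\infty$. Method (1.2) therefore converges in $X$ from $\alpha^*+\varepsilon v$ whenever $|\varepsilon|\mathcal N(v)<\rho$. Its order is at least four for $\varphi_1$, six for $\varphi_2$ and five for $\varphi_3$.

For $f=0$ this covers every linear combination $v$ of $\sin\xi$ and a Gevrey bump function supported in $(-\pi/2,\pi/2)$. By Example 1.1, the theorem of [1] cannot cover this family in any Banach space of the kind considered there.
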